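# Analysis of the Facility Blowup for Uniform Capacitated k-Median with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the metric $k$-median problem with a uniform capacity and unsplittable demands, and ask how many facilities an approximation algorithm must open if it may not exceed any capacity. We assume that every location can host a facility, or else that one site can host several. For feasible instances, we give a deterministic polynomial-time algorithm that opens at most $\lfloor 3k/2\rfloor$ facilities and comes within an absolute constant factor of the optimal cost with $k$ facilities. This count is exact: for every $k\ge2$, no finite factor can be guaranteed with one facility fewer, unless P = NP. If the demands and the capacity are integers, and the running time may be polynomial in the capacity, then $(1+\varepsilon)k$ facilities suffice for a constant factor, for every fixed $\varepsilon>0$.

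## 1 Introduction

Imagine a wholesaler who supplies a region from identical depots, and whose customers each insist on receiving their whole order from one depot. Some plan with $k$ depots has a low transport cost, but nobody knows how to find it. The depots cannot be enlarged, even slightly. How many depots must the wholesaler be prepared to build in order to compute a plan of comparable cost?

The underlying problem is the metric *capacitated $k$-median problem with unsplittable demands*, one of the six problems analyzed by Korupolu, Plaxton, and Rajaraman [11]. Their algorithm obtains a constant factor with $(5+\varepsilon)k$ facilities, but it also doubles every capacity. The doubling comes from first solving the problem with splittable demands and then applying the rounding of Shmoys and Tardos [16]. We ask whether a blowup in the number of facilities alone can pay for unsplittability, and if so, how small that blowup can be.

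The later work closest to this question falls into three groups.

(i) For unit demands, where splitting is not an issue, Li [12, 13] obtained constant factors with $(1+\varepsilon)k$ facilities. Dai and Li [6] recently extended this to nonuniform hard capacities. Cheng, Mo, and Ding [5] improved the factor to $O(\log(1/\varepsilon))$ for uniform capacities.

(ii) Also for unit demands, Byrka, Rybicki, and Uniyal [3] and Demirci and Li [7] obtained constant factors with $k$ facilities and a capacity blowup of $1+\varepsilon$.

(iii) For unsplittable demands, Bateni and Hajiaghayi [1] and Behsaz, Salavatipour, and Svitkina [2] brought the capacity blowup below 2. They treat the facility location problem, which has opening costs in place of the bound $k$.

Rounding a splittable solution by [16] overloads each facility by at most one client, and that client can be given a facility of its own. Starting from (i), this route leads at best to $(2+\varepsilon)k$ facilities with no capacity blowup. We know of no earlier work that goes below $2k$.

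We determine the number of facilities exactly, for a uniform capacity, when every location can host a facility or a site can host several. (Some such assumption is necessary; see Section 2.) On every feasible instance, $\lfloor 3k/2\rfloor$ facilities suffice for a constant factor in polynomial time. An elementary reduction shows that $\lfloor 3k/2\rfloor-1$ do not suffice for any factor, unless P = NP. We also show that this barrier is entirely due to large numbers. For integer demands, and in time polynomial in the capacity, $(1+\varepsilon)k$ facilities suffice. Table 1 collects these bounds. Our constants, in both cost and running time, are very large, and we have not tried to optimize them.

| *Facilities* | *Capacity blowup* | *Cost factor* | *Reference* |
|---|---|---|---|
| $(5+\varepsilon)k$ | 2 | $O(1/\varepsilon)$ | [11] |
| $k$ | $2+\varepsilon$ | $O(1/\varepsilon^2)$ | [3] with [16] † |
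| $(2+\varepsilon)k$ | none | $O(\log(1/\varepsilon))$ | [5] with [16] † |
| $\lfloor 3k/2\rfloor$ | none | $O(1)$ | Theorem 6.1 |
| $\lfloor 3k/2\rfloor-1$ | none | none finite, unless P = NP | Theorem 8.1 |
| $(1+\varepsilon)k$ | none | $O(\varepsilon^{-2}\log^2(2/\varepsilon))$, in pseudopolynomial time | Theorem 7.1 |

Table 1: Bounds for unsplittable demands in the model of Section 2. Rows marked † show what rounding yields from results that are stated for unit demands.

When all distances are zero the problem is bin packing, for which $3/2$ is the best possible absolute ratio [8, 17]. Our main theorem thus says that the metric does not force even one additional facility. The difficulty is that bin packing may use up the whole allowance of $\lfloor k/2\rfloor$ extra facilities, while the known methods for handling the metric need an allowance of their own.

Several of our tools are borrowed. The decomposition into small, well-separated pieces by Kruskal's algorithm is due to Li [13]; see also [7]. Dai and Li [6] solve a problem with penalties on each such piece. We also use filtering in the style of Lin and Vitter [14], radii in the spirit of Mettu and Plaxton [15], and the rounding algorithms of [10, 16]. Three ingredients are new:

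- a way of repairing overloaded facilities, at constant-factor cost, with one spare for each *pair* of facilities;
- an initial clustering whose number of small clusters is bounded in terms of the lightly loaded optimal facilities;
- an accounting that charges all remaining overhead to the places where the allowance was not spent.

Section 2 defines the problem. Section 3 outlines the framework, and Section 4 sets up the decomposition. Section 5 handles the densely connected part of an instance. Sections 6 and 7 prove the two upper bounds, and Section 8 proves the lower bounds. Two proofs are postponed to Appendices A and B.

## 2 The k-Median Problem with Unsplittable Demands

An instance consists of a set $N$ of $n$ locations, a set $F\subseteq N$ of sites, a capacity $M$, an integer $k\le n$, and a demand $d_j\in[0,M]$ for each $j\in N$. It also specifies distances $c(i,j)$, which are nonnegative and symmetric, vanish for $i=j$, and obey the triangle inequality. All numbers are rational. A *client* is a location with positive demand. We write $d(X)$ for the total demand of a set $X$, and $c(j,X)$ for the distance from $j$ to $X$.

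A *solution* opens facilities at sites and assigns each client $j$ to a single facility $\sigma(j)$. The *load* of each facility, meaning the total demand assigned to it, must be at most $M$. The cost is $\sum_j d_j\,c(j,\sigma(j))$. An instance is *feasible* if it has a solution with at most $k$ facilities. In that case $C^*$ denotes the least cost of such a solution. All of our results hold in each of the following two models.

- **Model 1.** $F=N$, and each site hosts at most one facility.
- **Model 2.** $F$ is arbitrary, and a site may host several facilities, each of which is counted.

If $F$ is arbitrary and each site hosts at most one facility, then no blowup in $k$ helps. Indeed, with $|F|=2$ it is already NP-hard to find any solution, by reduction from PARTITION (cf. [1]).

Unless stated otherwise, we scale the demands so that $M=1$. It is convenient to drop the restrictions on sites. A *packing* distributes the clients among *bins* of load at most 1. Each bin is placed at an arbitrary location, bins may share a location, and bins may be empty. The cost is defined as before. Every solution is a packing, and the converse holds up to a constant factor.

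**Lemma 2.1 (From Packings to Solutions)** *In either model, a packing with $b$ bins and cost $X$ can be converted in polynomial time into a solution with at most $b$ facilities and cost at most $2X+C^*$.*

**Proof:** For a nonempty bin placed at $x$, let $u$ be a client of the bin that minimizes $c(u,x)+c(u,F)$. Serve the bin from a site $f$ nearest to $u$. In Model 1 take $f=u$, so that different bins use different sites. Each client $j$ of the bin satisfies
$$c(j,f)\le c(j,x)+c(x,u)+c(u,F)\le 2c(j,x)+c(j,F).$$
Finally, $\sum_j d_j\,c(j,F)\le C^*$. ∎

It therefore suffices to construct packings. Any two bins produced by the first-fit rule have combined load above 1. Hence first fit packs clients of total demand $D$ into at most $2D+1$ bins, and into at most two bins if $D\le 3/2$. We also need the following two results.

**Theorem 2.2 (Uncapacitated $k$-Median [4])** *The uncapacitated metric $k$-median problem with demands and $F=N$ has a polynomial-time $7$-approximation algorithm.*

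**Theorem 2.3 (Generalized Assignment [16])** *Consider clients with demands at most $\delta$, servers with capacities $u_i$, and arbitrary costs per unit of demand between clients and servers. Suppose that some splittable assignment of cost $X$ respects the capacities. Then an unsplittable assignment of cost at most $X$, with load at most $u_i+\delta$ on each server $i$, can be found in polynomial time.*

If $d(N)\le1$, the capacities are irrelevant and Theorem 2.2 gives the packing we need. From now on we assume that the instance is feasible and that $d(N)>1$.

## 3 The Framework

Both of our algorithms begin by gathering the clients into $O(k)$ groups, called stacks. The stacks are then partitioned into well-separated islands of bounded size, and a sparse set of stacks is chosen as hubs.

Islands that lie close to many other stacks are called crowded. Their clients can afford to travel to hubs, where they are packed almost optimally. Each remaining island is solved separately, with permission to reject clients for a penalty. A dynamic program divides the available bins among these islands. The rejected clients have little total demand, and they are placed last.

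The algorithms use a few numbers that depend on an optimal solution, each with polynomially many possible values. We try all combinations, abandon any run that fails, and return the cheapest packing that has the permitted number of bins. The analysis may therefore assume that these numbers are *guessed* correctly.

### 3.1 Finding an Initial Clustering

Fix an optimal solution. Call one of its facilities *light* if its load is at most $1/2$. We guess the number $\ell$ of light facilities.

**Lemma 3.1 (Forming Stacks)** *In polynomial time we can partition the clients into nonempty sets, called stacks, and give each stack a position in $N$, so that:*

1. *every stack has demand at most $3/2$;*
2. *at most $4\ell$ stacks have demand less than $1/4$;*
3. *moving every client to the position of its stack costs at most $63C^*$.*

**Proof:** See Appendix A. ∎

By the second property, every set $Y$ of stacks satisfies
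$$|Y|\le 4\ell+4d(Y). \tag{1}$$

From now on each client is regarded as sitting at the position of its stack. This changes the cost of any packing by at most $63C^*$. Distances between stacks are the distances between their positions, and every bin will be placed at a specified stack.

Moving each optimal facility to a nearest stack at most doubles the distance to each of its clients. We call the result the *reference packing*. It has at most $k$ bins, of which $\ell$ are light, and its cost is at most $128C^*$. We guess a number $U$, either zero or a power of two, that lies between this cost and twice this cost. Thus $U\le256C^*$, and our goal is a packing of cost $O(U)$.

## 4 Preliminaries on Islands and Hubs

This section has two parameters, an integer $L\ge2$ and a number $K\ge1$. They are fixed in Sections 6 and 7.

Let $m$ be the number of stacks, and run Kruskal's algorithm on the complete graph on the stacks. For $1\le s<m$, let $\tau_s$ be the length of the edge added in step $s$. Let $V_s$ be the union of the components that have at least $L$ stacks after that step. Put $\tau_0=0$ and $V_0=\emptyset$. A step merges only two components, so $|V_{s+1}|\le|V_s|+2L$.

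An *island* is a component $A$ with fewer than $L$ stacks that some step $s$ joins to another component, producing a component with at least $L$ stacks. We call $s$ the *time* of $A$ and of each stack $v\in A$, and we write $\tau(A)=\tau(v)=\tau_s$. If $m<L$, all the stacks form a single island with $\tau(A)=\infty$. In either case the islands partition the stacks.

Kruskal's algorithm always adds a shortest edge between distinct components. Therefore:

- any stack in $A$ and any stack outside $A$ are at distance at least $\tau(A)$;
- any two stacks in $A$ are at distance at most $L\tau(A)$.

Suppose that $m\ge L$. For a stack $v$ of time $s$, choose a set $W(v)$ of exactly $L$ stacks that contains $v$ and is connected by the first $s$ edges. Every member of $W(v)$ has time at most $s$ and lies within distance $L\tau(v)$ of $v$.

Scan the stacks in nondecreasing order of time. Make $v$ a *hub* if $W(v)$ is disjoint from $W(h)$ for all earlier hubs $h$, and in that case put $h(v)=v$. Otherwise let $h(v)$ be an earlier hub whose set meets $W(v)$. The sets $W(h)$ of the hubs are pairwise disjoint. The time of $h(v)$ is at most that of $v$, and so
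$$c(v,h(v))\le 2L\tau(v). \tag{2}$$
If $m<L$, there are no hubs.

We next choose a distance scale. Let $s^*$ be the largest $s$ with $\tau_s|V_s|\le KU$, and define
$$P=V_{s^*},\qquad r=\frac{KU}{|P|+2L},\qquad \theta=\frac{|P|+2L}{K}.$$
The set $P$ is a union of islands, and its stacks are called *crowded*. The other islands are called *remote*.

**Lemma 4.1 (The Scale $r$)** *(i) Every crowded stack $v$ has $\tau(v)\le3r$. (ii) Every remote island $A$ has $\tau(A)>r$. (iii) If each client in a set $X$ pays more than $r$ per unit of demand, and these clients pay at most $aU$ in total, then $d(X)\le a\theta$.*

**Proof:** If $v\in P$, then $|P|\ge L$, so $\tau(v)\le\tau_{s^*}\le KU/|P|\le3r$. Part (ii) is trivial if $m<L$. Otherwise the time of $A$ exceeds $s^*$, and
$$\tau(A)\,(|P|+2L)\ge\tau_{s^*+1}|V_{s^*+1}|>KU.$$
Part (iii) follows from $r\theta=U$ if $U>0$. If $U=0$, then $X$ is empty. ∎

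An *option* for a remote island $A$ packs some of the clients of $A$ into bins placed at stacks of $A$, and *rejects* the others. Its cost is the cost of the packed clients plus $\tau(A)$ per unit of rejected demand. Rejection is forbidden if $\tau(A)=\infty$.

The reference packing *induces* an option for $A$. Keep the reference bins placed in $A$, delete their clients from outside $A$, and reject the clients of $A$ that are served elsewhere. Let $U_A$ be the cost of this option and $b_A$ its number of bins. Let $\ell_A$ be the number of these bins that are light in the reference packing. Finally, let $k_0$ be the number of reference bins placed in $P$.

A client rejected by the induced option pays at least $\tau(A)$ per unit in the reference packing. Summing over the remote islands, we obtain
$$\sum_A U_A\le U,\qquad \sum_A b_A\le k-k_0,\qquad \sum_A\ell_A\ge\ell-k_0. \tag{3}$$

## 5 Crowded Stacks

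Here we show that the crowded clients need only slightly more bins than the reference packing places among them.

**Lemma 5.1 (Packing the Crowded Clients)** *For each fixed $\eta\in(0,1/2]$ there is a positive number $\gamma(\eta)=O(\log^2(1/\eta))$, independent of $L$ and $K$, with the following property. The clients of $P$ can be packed in polynomial time, at cost at most $11LKU$, into at most*
$$(1+\eta)k_0+3\theta+\gamma(\eta)\frac{|P|}{L}$$
*bins. Moreover, $d(P)\le k_0+\theta$.*

The proof reduces to a bin packing problem with no distances. In *restricted bin packing* there are $H$ stations, and each client is compatible with some of them. Each bin must be placed at a station that is compatible with all of its clients.

**Lemma 5.2 (Restricted Bin Packing)** *Fix $\eta\in(0,1/2]$. If an instance of restricted bin packing can be packed into $B$ bins, then it can be packed in polynomial time into at most $(1+\eta)B+O(\log^2(1/\eta))\cdot H$ bins.*

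**Proof:** See Appendix B. ∎

**Proof of Lemma 5.1:** Take the hubs in $P$ as stations. Their sets $W(h)$ are disjoint subsets of $P$, so there are $H\le|P|/L$ of them. Declare a client of $P$ compatible with every station within distance $7Lr$. For $v\in P$, the hub $h(v)$ is a station, and $c(v,h(v))\le6Lr$ by (2) and Lemma 4.1(i).

Call a client of $P$ *near* if its reference bin is within distance $r$. By Lemma 4.1(ii), that bin is placed in $P$. By Lemma 4.1(iii), the other clients of $P$ have total demand at most $\theta$. This proves $d(P)\le k_0+\theta$.

Move each reference bin placed at a stack $v\in P$ to $h(v)$, keeping only its near clients. Send every other client of $P$ to the hub of its own stack, and apply first fit at each hub. This is a valid restricted packing with at most $k_0+2\theta+H$ bins. Lemma 5.2 now gives the stated count. The resulting cost is at most $7Lr\cdot\frac32|P|\le11LKU$. ∎

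## 6 Arbitrary Demands

We now prove our main theorem.

**Theorem 6.1** *In Models 1 and 2, there is a deterministic polynomial-time algorithm that, given a feasible instance, finds a solution with at most $\lfloor3k/2\rfloor$ facilities and cost $O(C^*)$. No capacity is exceeded, and the implied constant is absolute.*

Throughout this section we use the absolute constants
$$\eta=\tfrac18,\qquad \gamma=\gamma(\eta),\qquad L=64\lceil\gamma+1\rceil,\qquad K=200L^2+40.$$

Call an option *roomy* if one of its bins has load at most $3/4$. The *weight* of a roomy option is its number of bins. The weight of any other option is $5/4$ times its number of bins. A roomy option can take in clients rejected nearby, and the surcharge on the other options pays for the bins that their lack of room makes necessary.

The proof has two stages. Lemma 6.2 finds a cheap option of small weight for each remote island. Lemma 6.3 places the rejected clients. We then add up the bins.

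**Lemma 6.2 (Solving an Island)** *For each remote island $A$, we can compute in polynomial time a list of options, one of which has cost at most $9U_A$ and weight at most $\frac32b_A-\frac14\ell_A$.*

**Lemma 6.3 (Placing Rejected Clients)** *Suppose that one option is chosen for each remote island, with total cost at most $9U$. Let $Y$ consist of $P$ and the stacks of all remote islands whose option is not roomy. Then the rejected clients can be placed in polynomial time using at most $(18+36L)\theta+|Y|/L$ additional bins. The total cost of the clients of the remote islands is then at most $36LU$.*

We begin with the construction behind Lemma 6.2, in the main case $1\le b_A<2L$. Let $\delta=1/(20L)$. Call a client *large* if its demand exceeds $\delta$, and *small* otherwise. Since $d(A)<3L/2$, the island has fewer than $30L^2$ large clients.

We enumerate the following information about the induced option: the number of bins, the stacks at which they are placed, which bins are light, and where each large client is packed or whether it is rejected. There are only constantly many possibilities, and each contributes at most one option to the list. Consider the correct one.

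Give the light bins capacity $1/2$ and the other bins capacity 1, and subtract the demand of the large clients. If $\tau(A)<\infty$, treat rejection as one more server, with unlimited capacity. The induced option is a feasible assignment of the small clients, so Theorem 2.3 applies. Together with the large clients, we obtain an assignment $\sigma$ of cost at most $U_A$. Under $\sigma$, light bins have load at most $1/2+\delta$, and the others have load at most $1+\delta$.

It remains to repair the bins with load above 1. For such a bin $i$, let $X_i$ be its set of small clients under $\sigma$. Let $Y_i\subseteq X_i$ consist of those that the induced option does not put in bin $i$. The algorithm does not know $Y_i$, but it can find a set that serves nearly as well.

**Claim 6.4** *For each overloaded bin $i$, we can find in polynomial time a set $E_i\subseteq X_i$ whose removal brings the load down to at most 1, with $d(E_i)\le2\min\{\delta,d(Y_i)\}$.*

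**Proof:** Let the load be $1+o$, where $0<o\le\delta$. Removing $Y_i$ leaves a subset of a reference bin, so $d(Y_i)\ge o$.

Suppose that the clients of $X_i$ with demand below $o$ have total demand at least $o$. Add them to $E_i$ one at a time until $d(E_i)\ge o$. Then $d(E_i)<2o$, as required.

Otherwise, $Y_i$ must contain a client with demand at least $o$. Let $E_i$ consist of a smallest client of $X_i$ with demand at least $o$. Then $d(E_i)\le\min\{\delta,d(Y_i)\}$. ∎

We say that the clients in the sets $E_i$ are *evicted*. Their total demand is at most $2\delta\cdot2L=1/5$. Let $\rho_i$ be the distance from bin $i$ to the nearest of the other $b_A-1$ bins, with $\rho_i=\infty$ if $b_A=1$.

**Claim 6.5** *If $b_A\ge2$, we can add at most $(b_A-\ell_A)/2$ empty bins at stacks of $A$ so that every original bin $i$ is within distance $2\rho_i$ of a light bin or an added bin.*

**Proof:** The *pair* of $i$ consists of $i$ and a nearest other bin. Scan the bins in nondecreasing order of $\rho_i$, and select the pair of $i$ if it is disjoint from all pairs selected earlier. For each selected pair that contains no light bin, add an empty bin at the stack of one of its members. The selected pairs are disjoint, so at most $(b_A-\ell_A)/2$ bins are added.

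The pair of any bin $i$ meets the selected pair of some bin $g$ with $\rho_g\le\rho_i$. Both members of that selected pair are within distance $\rho_i+\rho_g\le2\rho_i$ of $i$. ∎

**Proof of Lemma 6.2:** We first put two special options on the list. One rejects every client, if rejection is allowed. This is the induced option when $b_A=0$. The other places two bins at each stack, packs each stack there, and adds one empty bin. It is roomy, has cost zero, and has fewer than $2L$ bins. Since $\ell_A\le b_A$, it satisfies the lemma when $b_A\ge2L$.

For $1\le b_A<2L$, we complete the construction above. If $b_A\ge2$, add the bins of Claim 6.5. For each overloaded bin $i$, let $\mu_i=\min\{\rho_i,\tau(A)\}$.

The induced option either rejects a client of $Y_i$ or puts it in a bin other than $i$. By the triangle inequality, the costs per unit of such a client under $\sigma$ and under the induced option add up to at least $\mu_i$. The sets $Y_i$ are nonempty and disjoint. Hence every $\mu_i$ is finite, and
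$$\sum_i\mu_i\,d(Y_i)\le2U_A.$$

If $\rho_i\ge\tau(A)$, reject the clients of $E_i$. Otherwise move them to a light or added bin within distance $2\rho_i$ of bin $i$. In both cases the cost rises by at most $2\mu_i$ per unit. By Claim 6.4, the total cost is at most
$$U_A+\sum_i2\mu_i\,d(E_i)\le U_A+4\sum_i\mu_i\,d(Y_i)\le9U_A.$$

Every light or added bin ends with load at most $1/2+\delta+1/5\le3/4$, so all capacities are respected. If $b_A\ge2$, such a bin exists. The option is then roomy, and its weight is at most $\frac32b_A-\frac12\ell_A$. If $b_A=1$, no bin is added, and the weight is at most $\frac54\le\frac32-\frac14\ell_A$. ∎

**Proof of Lemma 6.3:** If $m<L$, no client is rejected and there is nothing to do. Otherwise, by Lemma 4.1(ii) and (iii), the rejected demand is at most $9\theta$. Associate each rejected client of a stack $v$ with the hub $h(v)$. Let $D_h$ be the total demand associated with $h$.

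Call $h$ *covered* if $D_h\le1/(4L)$ and $W(h)$ contains a stack outside $Y$. Such a stack belongs to a remote island $A'$ with a roomy option. Put the clients associated with $h$ into a bin of $A'$ that has load at most $3/4$ in that option. The sets $W(h)$ are disjoint and $|A'|<L$, so fewer than $L$ hubs use $A'$. Together they add less than $1/4$, and no capacity is exceeded.

Consider a client of a stack $v$ that is placed in this way. We have $\tau(A')\le\tau(h(v))\le\tau(v)$. The client therefore travels at most
$$2L\tau(v)+L\tau(h(v))+L\tau(A')\le4L\tau(v).$$

At every other hub $h$, use first fit to open at most $2D_h+1$ new bins. By (2), a client of stack $v$ then travels at most $2L\tau(v)$. At most $36L\theta$ hubs have $D_h>1/(4L)$, and at most $|Y|/L$ hubs have $W(h)\subseteq Y$. The number of new bins is thus at most $18\theta+36L\theta+|Y|/L$.

Each rejected client now pays at most $4L$ times its penalty, so the total cost is at most $36LU$. ∎

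**Proof of Theorem 6.1:** Pack the crowded clients by Lemma 5.1, using $n_0$ bins.

By Lemma 6.2 and (3), one option can be chosen from each list so that the total cost is at most $9U$ and the total weight is at most
$$\omega=\tfrac32(k-k_0)-\tfrac14(\ell-k_0).$$
We guess $k_0$, and hence $\omega$. All weights are multiples of $1/4$, and $\omega=O(k)$. The usual knapsack dynamic program therefore finds, in polynomial time, a cheapest choice of total weight at most $\omega$.

Let $n_1$ be the number of bins in the chosen options, and let $q$ be the number of these that belong to options that are not roomy. Apply Lemma 6.3, which adds $n_2$ bins. The result is a packing of all the clients, with cost at most $11LKU+36LU=O(C^*)$.

It remains to count its bins. We have
$$\begin{aligned}
n_0&\le\tfrac98k_0+3\theta+\gamma|P|/L,\\
n_1&\le\tfrac32(k-k_0)-\tfrac14(\ell-k_0)-\tfrac14q,\\
n_2&\le(18+36L)\theta+|Y|/L.
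\end{aligned}$$
Put $\Delta=k_0+\ell+q$. Adding the three bounds and using $P\subseteq Y$ gives
$$n_0+n_1+n_2\le\frac{3k}2-\frac\Delta8+(21+36L)\theta+\frac{(\gamma+1)|Y|}L. \tag{4}$$

We now show that the saving $\Delta/8$ pays for all but a fraction of one bin in the last two terms. The crowded stacks have demand at most $k_0+\theta$, by Lemma 5.1. Every other client of $Y$ is either in one of the $q$ bins or rejected, so these clients have demand at most $q+9\theta$. By (1),
$$|Y|\le4\Delta+40\theta. \tag{5}$$
The choice of $L$ then gives $(\gamma+1)|Y|/L\le\Delta/16+\theta$.

Next, $K\theta=|P|+2L\le4\Delta+40\theta+2L$ by (5). The choice of $K$ gives
$$\theta\le\frac{4\Delta+2L}{200L^2}.$$
Substituting both bounds into (4) and using $L\ge64$, we obtain
$$\begin{aligned}
n_0+n_1+n_2&\le\frac{3k}2-\frac\Delta{16}+37L\theta\\
&\le\frac{3k}2-\frac\Delta{16}+\frac{0.74\,\Delta}L+0.37\\
&<\frac{3k}2+\frac12 .
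\end{aligned}$$
The left side is an integer and $3k/2$ is a multiple of $1/2$. Hence there are at most $\lfloor3k/2\rfloor$ bins.

Finally, return the clients to their original locations and apply Lemma 2.1. The cost remains $O(C^*)$. ∎

## 7 Integer Demands in Pseudopolynomial Time

The factor $3/2$ entered only through Claim 6.5, because we could not solve an island exactly. When the numbers are small, we can.

**Theorem 7.1** *Fix $\varepsilon\in(0,1]$. Consider feasible instances, in Model 1 or 2, in which $M$ and all demands are integers. A solution with at most $(1+\varepsilon)k$ facilities and cost $O(\varepsilon^{-2}\log^2(2/\varepsilon))\cdot C^*$ can be found in time polynomial in $M$ and the input size. No capacity is exceeded.*

**Proof:** Set
$$\eta=\varepsilon/3,\qquad\gamma=\gamma(\eta),\qquad L=\lceil24(\gamma+1)/\varepsilon\rceil,\qquad K=360/\varepsilon.$$
For each remote island and each $b\le2L$, we compute a cheapest option with at most $b$ bins, if one exists. To do so, enumerate the placements of the bins. For each placement, process the clients one at a time, recording the least cost for each vector of loads. In the original units there are at most $(M+1)^{2L}$ such vectors.

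With $2L$ bins the cost is zero. So for every value of $b_A$, one of the computed options has at most $b_A$ bins and cost at most $U_A$. Guess $k_0$. By (3), a knapsack dynamic program finds options with at most $k-k_0$ bins in total and cost at most $U$. If $m<L$, no client is crowded or rejected, and this is the desired packing.

Suppose that $m\ge L$. By Lemma 4.1, the rejected demand is at most $\theta$. Send each rejected client of a stack $v$ to $h(v)$, and apply first fit. This adds at most $2\theta+m/L$ bins. By (2), the clients of the remote islands now cost at most $2LU$. Pack the crowded clients by Lemma 5.1.

Feasibility gives $d(N)\le k$, so $m\le8k$ by (1). Hence $\theta\le3m/K\le24k/K$. The number of bins is at most
$$k+\eta k+5\theta+(\gamma+1)\frac mL\le k+\frac{\varepsilon k}3+\frac{\varepsilon k}3+\frac{\varepsilon k}3.$$
The cost is $O(LKU)$, and $LK=O(\varepsilon^{-2}\log^2(2/\varepsilon))$. In both cases we finish by returning the clients to their original locations and applying Lemma 2.1. ∎

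## 8 Lower Bounds

The matching lower bounds come from separated copies of a hard bin packing instance. They apply to any algorithm that returns a solution of cost zero whenever $C^*=0$. In particular, they apply to every finite approximation factor, even one that depends on the instance.

**Theorem 8.1** *Assume that $\mathrm{P}\ne\mathrm{NP}$. In Models 1 and 2, no finite approximation factor is achieved on all feasible instances by:*

*(i) a polynomial-time algorithm that opens at most $\lfloor3k/2\rfloor-1$ facilities, for any fixed $k\ge2$;*

*(ii) an algorithm for integer demands that runs in time polynomial in $M$ and the input size and opens at most $k+k^{1-\beta}$ facilities, for any fixed $\beta\in(0,1)$.*

**Proof:** In both parts $F=N$, and the clients are divided into groups. The distance is 0 within a group and 1 between groups. A solution of cost zero must serve each group from within. We run the supposed algorithm up to its time bound and inspect the output, so its behavior on infeasible instances is irrelevant.

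For (i), take an instance of PARTITION [8] consisting of positive integers, each at most $M$, with sum $2M$. Create $\lfloor k/2\rfloor$ groups, each having these integers as its demands. If $k$ is odd, add a group with a single client of demand $M$. If a partition exists, the instance is feasible and $C^*=0$. A solution of cost zero with fewer than $\lfloor3k/2\rfloor=3\lfloor k/2\rfloor+(k\bmod2)$ facilities uses at most two facilities in some copy. It therefore exhibits a partition.

For (ii), deciding whether given integers fit into $B\ge2$ bins of size $M$ is strongly NP-complete [8]. We may assume that $B$ is at most the number of integers. Create $t=B^{\lceil1/\beta\rceil}$ copies, and let $k=tB$. If the integers fit, then $C^*=0$. Since $k^{1-\beta}<t$, the algorithm opens fewer than $t(B+1)$ facilities. It therefore packs some copy into at most $B$ bins. ∎

## A The Initial Clustering: Forming Stacks

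This appendix proves Lemma 3.1. We first choose a set of locations, called anchors, that can stand in for all optimal facilities that are not light. Only the light facilities then have to be searched for.

For $x\in N$, let $t(x)$ be the least radius for which the closed ball around $x$ has demand at least $1/4$. Scan the locations in nondecreasing order of $t(x)$. Make $x$ an *anchor* if $c(x,z)>4t(x)$ for every earlier anchor $z$. The set $Z$ of anchors satisfies $c(x,Z)\le4t(x)$ for every $x\in N$, and
$$c(z,z')>4\max\{t(z),t(z')\}\quad\text{for distinct }z,z'\in Z. \tag{6}$$

**Claim A.1** *Let $i$ be an optimal facility that is not light, and let $C_i$ be the cost of its clients. Sending these clients to their nearest anchors costs at most $9C_i$.*

**Proof:** Let $D>1/2$ be the load of $i$. The clients at distance less than $t(i)$ from $i$ have total demand less than $1/4<D/2$. Hence $C_i\ge Dt(i)/2$. Each client $j$ satisfies $c(j,Z)\le c(j,i)+4t(i)$, so the new cost is at most $C_i+4Dt(i)\le9C_i$. ∎

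**Claim A.2** *In polynomial time we can find $T\subseteq N$ with $|T|\le2\ell$ and $\sum_jd_j\,c(j,Z\cup T)\le63C^*$.*

**Proof:** If $\ell=0$, take $T=\emptyset$ and apply Claim A.1. Otherwise contract $Z$ to a point. This gives the distances
$$c'(x,y)=\min\{c(x,y),\;c(x,Z)+c(y,Z)\},$$
which obey the triangle inequality. By Claim A.1, one anchor together with the light facilities is an uncapacitated solution of cost at most $9C^*$ under $c'$. Theorem 2.2 finds a set $T$ of at most $\ell+1\le2\ell$ locations with cost at most $63C^*$ under $c'$. Finally, $c(j,Z\cup T)\le c'(j,T)$ for every $j$. ∎

**Proof of Lemma 3.1:** Send every client to a nearest point of $Z\cup T$. This costs at most $63C^*$.

Suppose that an anchor $z$ receives demand less than $1/4$. Then some client within distance $t(z)$ of $z$ was sent to another point $f$, and $c(z,f)\le2t(z)$. By (6), $f$ is not an anchor, so $f\in T$. Also by (6), the same $f$ cannot arise from two different anchors. Thus at most $|T|$ anchors receive less than $1/4$. In all, at most $2|T|\le4\ell$ points of $Z\cup T$ receive less than $1/4$.

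The clients of each such point, if there are any, form one stack. At every other point, repeatedly collect clients until their demand first reaches $1/4$. Each group so formed has demand less than $5/4$. The remainder has demand less than $1/4$, and we add it to the last group. These groups are the other stacks, and their demands lie between $1/4$ and $3/2$. The position of a stack is the point to which its clients were sent. ∎

## B Crowded Stacks: Restricted Bin Packing

This appendix proves Lemma 5.2. We solve a configuration linear program, assign the clients to stations by the slot construction of Shmoys and Tardos [16], and then pack each station separately.

For a set $I$ of clients, a *pattern* is a multiset of members of $I$ with total demand at most 1. Let $\mathrm{LIN}(I)$ be the least total weight of a nonnegative combination of patterns that contains each member of $I$ at least once, counted with weight and multiplicity.

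**Theorem B.1 (Karmarkar and Karp [10]; see [18, Section 4.6])** *The clients of $I$ can be packed in deterministic polynomial time into $\mathrm{LIN}(I)+O(\log^2(\mathrm{LIN}(I)+2))$ bins.*

For each station $h$, and each set $Q$ of clients compatible with $h$ such that $d(Q)\le1$, introduce a variable $x_{hQ}\ge0$. Consider the program
$$\text{minimize }\sum_{h,Q}x_{hQ}\quad\text{subject to}\quad\sum_{h}\sum_{Q\ni j}x_{hQ}\ge1\ \text{ for every client }j.$$
Its value is at most $B$. Separation for the dual consists of one knapsack problem per station, so it has a fully polynomial approximation scheme. The ellipsoid method with approximate separation [9, 10] therefore finds, in polynomial time, a feasible $x$ with polynomial support and value at most $(1+\eta/3)B$. Put
$$X_h=\sum_Qx_{hQ},\qquad y_{jh}=\sum_{Q\ni j}x_{hQ}.$$

**Claim B.2** *In polynomial time we can partition the clients into sets $I_h$, one per station, so that every client of $I_h$ is compatible with $h$ and $\mathrm{LIN}(I_h)\le X_h+1$.*

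**Proof:** For each station $h$, list the clients in nonincreasing order of demand. Represent them by consecutive intervals of lengths $y_{jh}$, starting at 0. For $p=1,2,\ldots$, the *slot* $(h,p)$ is the interval $[p-1,p)$. Let $a_{jhp}$ be the length of the overlap between client $j$ and this slot. Join $j$ to the slot if $a_{jhp}>0$.

Each client has total overlap at least 1, and each slot has total overlap at most 1. Hence Hall's condition holds, and we can match every client to a different slot. Let $I_h$ be the set of clients matched to slots of $h$. Each of them has $y_{jh}>0$, and so is compatible with $h$.

Fix $h$, and let $e_p$ be the client matched to $(h,p)$, if there is one. If $e_{p+1}$ exists, then slot $(h,p)$ is completely filled. Moreover, every client overlapping that slot has demand at least that of $e_{p+1}$.

We turn each set $Q$ with $x_{hQ}>0$ into a random pattern for $I_h$. Each $j\in Q$ chooses $p$ with probability $a_{jhp}/y_{jh}$. It is then replaced by $e_{p+1}$, or deleted if $e_{p+1}$ does not exist. No demand increases, so the result is a pattern. Give each outcome a weight equal to $x_{hQ}$ times its probability.

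The total weight is $X_h$. For $p\ge1$, an existing client $e_{p+1}$ is covered to the extent
$$\sum_Qx_{hQ}\sum_{j\in Q}\frac{a_{jhp}}{y_{jh}}=\sum_ja_{jhp}=1.$$
One more pattern, of weight 1, covers $e_1$ if it exists. Thus $\mathrm{LIN}(I_h)\le X_h+1$. The random choices are used only to prove this bound, and the algorithm does not make them. ∎

**Proof of Lemma 5.2:** Apply Theorem B.1 to each set $I_h$. The number of bins at station $h$ is at most
$$X_h+1+O(\log^2(X_h+3))\le(1+\eta/3)X_h+O(\log^2(1/\eta)).$$
For the inequality, note that the logarithmic term is at most $\eta X_h/3$ once $X_h$ exceeds a suitable constant multiple of $\eta^{-2}$. Below that point it is $O(\log^2(1/\eta))$. Summing over the $H$ stations and using $(1+\eta/3)^2\le1+\eta$ gives the lemma. ∎
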